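# How many greedy runs on a sorted list? Lower bounds for the 0/1 Knapsack and Subset-Sum Problem and their minimization versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Güntzer and Jungnickel approximate the 0/1 Knapsack and Subset-Sum Problem, together with their minimization versions, by sorting the items once and returning the best result of one or more greedy runs. We determine limits of this method. The runs may follow arbitrary rules, but they are independent, scan the same list, and do not look ahead except in a final completion step. If the items are sorted by non-increasing weight, the best relative error for Subset-Sum with $O(n^k)$ runs is exactly $2/((k+2)(k+3))$. In the same order, error $\varepsilon$ for the minimization version takes $2^{\Theta(1/\sqrt\varepsilon)}$ runs, however large $n$ is. Under every sorting rule, both versions need $2^{\Omega(\varepsilon^{-1/3})}$ runs. For the Knapsack Problem sorted by profit per weight, $o(n)$ runs cannot improve either ratio of the algorithm MinGreedy.

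*Keywords:* 0/1 Knapsack Problem; Subset-Sum Problem; Greedy Algorithms; Lower bounds; Priority algorithms

## 1. Introduction

An instance of the 0/1 Knapsack Problem (KP) consists of an integer capacity $c$ and $n$ items with positive integer weights $w_i\le c$ and profits $p_i$. We require $d:=\sum_i w_i-c>0$. A solution divides the items between a maximization knapsack $X$ and a minimization knapsack $Y$. Writing $w(\cdot)$ and $p(\cdot)$ for total weight and profit, the problem and its minimization version are

$$\text{KP:}\quad \max\ p(X)\quad\text{s.t.}\quad w(X)\le c,$$

$$\text{MinKP:}\quad \min\ p(Y)\quad\text{s.t.}\quad w(Y)\ge d.$$

They have the same feasible and the same optimal solutions. The case $p_i=w_i$ gives the Subset-Sum Problem (SSP) and the MinSSP.

Güntzer and Jungnickel [9] designed greedy algorithms that approximate both versions at once. For SSP and MinSSP they improved the ratios by repeating a greedy pass over the sorted items. We ask how far such repetition can go when the passes may follow any rule.

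**Definition.** Number the items in sorted order. A *run* is a deterministic rule that places the items $i=1,\dots,n$ in $X$ or $Y$. Its decision on item $i$ may depend only on $n,c,d$ and the items $1,\dots,i$. A *completion* at time $t\in\{0,\dots,n\}$ keeps the first $t$ decisions and puts all later items, with at most one exception, in the same knapsack. An *algorithm with $R(n)$ runs* applies at most $R(n)$ runs, fixed in advance, to the same sorted list. It returns the best feasible completion of any of them.

The algorithms of [9] that sort their input all return such a completion, if the optional postoptimization is omitted. For example, the run behind MinGreedy puts an item in $Y$ whenever this keeps $w(Y)<d$. Our lower bounds therefore cover these algorithms and all variants with other decision rules.

## 2. Summary of approximation ratios

We call an algorithm $\varepsilon$-approximate if its objective value always differs from the optimum $z^*$ by at most $\varepsilon z^*$. The least such $\varepsilon$ is its approximation ratio. Table 1 compares known ratios with our results, which are in italics. Throughout, $k\ge0$ is a fixed integer and

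$$\varepsilon_k:=\frac{2}{(k+2)(k+3)},\qquad\text{so that}\qquad \varepsilon_0=\tfrac13,\quad \varepsilon_1=\tfrac16,\quad \varepsilon_2=\tfrac1{10}.$$

**Table 1.** Approximation ratios and numbers of runs

| Algorithm or bound | Reference | Runs | Maximization | Minimization |
|---|---|---|---|---|
| **KP/MinKP, by profit per weight** | | | | |
| MinGreedy | [9] | $1$ | $1/2$ | $1$ |
| *Lower bound* | Theorem 1 | $o(n^{k+1})$ | $\ge 1/(k+2)$ | $\ge 1/(k+1)$ |
| **SSP/MinSSP, by non-increasing weight** | | | | |
| MTGS with preprocessing | [9, 12] | $O(n)$ | $1/4$ | $1/2$ |
| MinGreedy 2 | [9] | $2$ | $1/3$ | $1/2$ |
| MinGreedy 3 | [9] | $n$ | $1/3$ | $1/4$ |
| *Lower bound* | Theorem 2 | $o(n^{k+1})$ | $\ge\varepsilon_k$ | |
| *ClassGreedy* | Theorem 3 | $O(n^k)$ | $\varepsilon_k$ | |
| *Lower bound* | Theorem 4 | $2^{o(1/\sqrt\varepsilon)}$ | | $>\varepsilon$ |
| *MinClassGreedy* | Theorem 5 | $2^{O(1/\sqrt\varepsilon)}$ | | $\le\varepsilon$ |
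| **SSP/MinSSP, any sorting rule** | | | | |
| *Lower bound* | Theorem 6 | $2^{o(\varepsilon^{-1/3})}$ | $>\varepsilon$ | $>\varepsilon$ |

Thus both ratios of MinGreedy, and the SSP ratio of MinGreedy 2, are optimal for their orders even if $o(n)$ runs are allowed. The SSP ratio of MTGS can be lowered to $1/6$ with $O(n)$ runs, and no further. It is observed in [9] that a bounded number of the runs of MinGreedy 3 does not reach the MinSSP ratio $1/4$. Theorem 5 shows that, with other rules, a bounded number of runs reaches any positive ratio.

Apart from the completions and the knowledge of $n$ and $d$, an algorithm with $2^b$ runs is a fixed priority algorithm with $b$ advice bits in the sense of Borodin et al. [5]. Ye and Borodin [14] study single priority runs for SSP, including runs that may revoke decisions. For unsorted input, Böckenhauer et al. [4] show that about $\log_2 n$ advice bits are needed to beat the SSP ratio $1/2$. An analogous threshold at $1/3$ holds for the unbounded problem [3]. The cases $k=0$ of Theorems 1 and 2 are close to these two results.

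For arbitrary orders and small $\varepsilon$, the closest earlier lower bounds we know concern the width of backtracking trees. They are $\Omega(\varepsilon^{-1/3.17})$ by Alekhnovich et al. [1] and $\Omega(\varepsilon^{-1/2.38})$ by Li et al. [11]. In that model partial solutions may be copied, and width polynomial in $1/\varepsilon$ suffices [1]. For independent runs on one list, Theorem 6 replaces these polynomial bounds by an exponential one.

Our bounds concern the number of runs, not running time. Outside the model, every fixed ratio for SSP and MinSSP is attainable in linear time [8, 10]. Schemes that read some enumerated items before the greedy pass, such as Sahni's [13], are also outside the model.

## 3. Lower bounds for the KP and MinKP

We first develop the tools for all our lower bounds. Consider ordered instances with the same $n,c,d$, each with a designated solution called its *target*. Two of them *conflict* if there is an index $i$ such that

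- (a) their first $i$ items coincide;
- (b) their targets put item $i$ in different knapsacks;
- (c) each target puts at least two of the items $i,\dots,n$ in each knapsack.

A family is *conflicting* if any two of its members conflict.

**Lemma 1.** *If a conflicting family has more members than an algorithm has runs, then the algorithm misses the target of some member.*

**Proof.** Suppose one run yields the targets of two conflicting instances. By (c), neither target is a completion at a time $t<i$. So the run itself places item $i$ as the targets do. By (a) it makes the same decision in both instances, contradicting (b). □

To obtain large families we use the binary search adversary of Boyar et al. [6]; see also [5]. Fix $N$ and put $\Lambda:=2^{N+1}$. For a 0/1 word $\sigma$ of length $\ell\le N$ define

$$\theta_i:=2^{N+1-i}+\sum_{h<i}\sigma_h2^{N+1-h}\quad(i=1,\dots,\ell),\qquad \theta:=1+\sum_{h\le\ell}\sigma_h2^{N+1-h}.\tag{1}$$

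These integers lie strictly between $0$ and $\Lambda$, and $\theta_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Summing the geometric series gives

$$\theta_i<\theta\ \text{ if }\sigma_i=1,\qquad \theta_i>\theta\ \text{ if }\sigma_i=0.\tag{2}$$

Moreover, $\theta_{i+1}<\theta_i$ whenever $\sigma_i=0$ and $i<\ell$.

The next lemma stores these numbers in the low-order digits of the weights. Bringmann and Nakos [7] use a similar encoding to turn exact knapsack instances into SSP instances with a gap. Terms $O(1)$ refer to $M\to\infty$ with all other parameters fixed.

**Lemma 2.** *Let $n,U,V$ be positive integers. Let $\Sigma$ be a set of 0/1 words ending in 1, none a prefix of another. For each $\sigma\in\Sigma$, of length $\ell$, let $a_1,\dots,a_\ell\in\{1,\dots,U-1\}$ be given, where $a_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and*

$$\sum_i\sigma_ia_i=U-1,\qquad v:=V-\sum_i(1-\sigma_i)a_i\ge2,\qquad \ell+v+1\le n.\tag{3}$$

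*Then for every large $M$ there is a conflicting family of $|\Sigma|$ SSP instances with $n$ items, $c=UM$ and $d=VM+O(1)$. Each target has $w(X)=c$, and every other feasible solution has $w(X)\le c-M+O(1)$.*

*If always $a_1\ge\dots\ge a_\ell\ge2$, with $a_{i+1}<a_i$ whenever $\sigma_i=1$ and $i<\ell$, then the weights are listed in non-increasing order.*

**Proof.** Use (1) with $N=n$. The instance for $\sigma$ consists, in this order, of

- $\ell$ items of weights $a_i(M+\theta_i)$;
- $v$ padding items, the first of weight $M+H$ and the others of weight $M+\Lambda$;
- one closing item of weight $M-\sum_i\sigma_ia_i\theta_i$;
- $n-\ell-v-1$ items of weight 1.

The target $X^*$ consists of the closing item and the items $i\le\ell$ with $\sigma_i=1$, so $w(X^*)=UM=c$. We choose

$$H:=\Lambda+(\ell+v+1)+\sum_i(1-\sigma_i)a_i(\Lambda-\theta_i)>\Lambda.$$

Then the other items weigh $d=V(M+\Lambda)+n$ in total, for every $\sigma$.

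Assign $a=1$ to the padding and closing items and $a=0$ to the items of weight 1. Every weight is then $a_iM+O(1)$, so a feasible $X$ has $a(X)\le U$. Put $\lambda:=M+\theta$. By (2), we have $w_i<a_i\lambda$ for $i\in X^*$ and $w_i>a_i\lambda$ for all other items. If $a(X)=U$ and $X\ne X^*$, it follows that

$$w(X)-c=\sum_{i\in X\setminus X^*}(w_i-a_i\lambda)+\sum_{i\in X^*\setminus X}(a_i\lambda-w_i)>0.$$

Hence every feasible $X\neq X^*$ has $a(X)\le U-1$, which gives the stated gap.

Two words of $\Sigma$ first differ at a position $i$ present in both, and (a) and (b) hold there. Condition (c) holds because $X^*$ contains item $\ell\ge i$ and the closing item, but none of the padding items. The last assertion follows from $H>\Lambda$ and from $\theta_{i+1}<\theta_i$ for $\sigma_i=0$. □

**Theorem 1.** *Let the items be sorted by profit per weight, either ascending or descending, and let $n\ge k+4$. An algorithm with fewer than $\binom{n-3}{k+1}$ runs on $n$ items has ratio at least $1/(k+2)$ for KP and at least $1/(k+1)$ for MinKP.*

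**Proof.** Let $\Sigma$ consist of the $\binom{n-3}{k+1}$ words of length at most $n-3$ that contain exactly $k+1$ ones and end in 1. We first construct the weights.

For KP, apply Lemma 2 with $a_i=1$, $U=k+2$ and $V=n-k-2$. Here $v=n-\ell-1\ge2$. The target has $w(X)=(k+2)M$, and all other feasible solutions have $w(X)\le(k+1)M+O(1)$.

For MinKP, use (1) with $N=n$. The instance for $\sigma$ has $\ell$ items of weights $M-\theta_i$, then $n-\ell-1\ge2$ padding items of weight $M-\Lambda$, and finally a light item of weight $\sum_i\sigma_i\theta_i$. Reduce the first padding weight by $\sum_i(1-\sigma_i)(\Lambda-\theta_i)$. The target $Y^*$ consists of the light item and the items $i\le\ell$ with $\sigma_i=1$. It weighs $d:=(k+1)M$, and its complement weighs $c:=(n-k-2)(M-\Lambda)$. As in Lemma 2, this family is conflicting.

By (2), the $k+1$ heavy items of $Y^*$ are strictly heavier than all other items. So every feasible $Y\ne Y^*$ contains at least $k+2$ items besides the light one, and $w(Y)\ge(k+2)M-O(1)$.

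In both families, set $p_i:=(M+i)w_i$ for ascending order and $p_i:=(M-i)w_i$ for descending order. The lists are now strictly sorted and remain conflicting. Every set has profit $(1+o(1))M$ times its weight. Lemma 1 and $M\to\infty$ give the result. □

For $k=0$, MinGreedy attains both bounds with a single run. We do not claim that they are attained within the model for $k\ge1$.

## 4. Tight bounds for the SSP and MinSSP

In this section the items satisfy $w_1\ge\dots\ge w_n$. We begin with the SSP. The hard instances contain $k+1$ groups of nearly equal items. A good solution needs the last item of each group, and a run cannot tell where a group ends.

**Theorem 2.** *Let the items be sorted by non-increasing weight. An algorithm with fewer than $\binom{\lfloor (n-2)/(k+2)\rfloor}{k+1}$ runs on $n$ items has SSP ratio at least $\varepsilon_k$.*

**Proof.** Put $m:=\lfloor(n-2)/(k+2)\rfloor$. Let $\Sigma$ consist of the words of length at most $m$ that contain exactly $k+1$ ones and end in 1. Set

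$$a_i:=k+2-\sum_{h<i}\sigma_h,\qquad U:=1/\varepsilon_k,\qquad V:=n-k-2.$$

Then $\sum_i\sigma_ia_i=2+\dots+(k+2)=U-1$. A word has at most $m-1$ zeros, so $v\ge n-(k+2)m\ge2$. Also $v\le V-(\ell-k-1)=n-\ell-1$. Thus Lemma 2 applies, including its last assertion. By Lemma 1, the relative error on some instance is at least $(M-O(1))/(UM)$, which tends to $\varepsilon_k$. □

The matching algorithms use a unit $u>0$. *Class* $j\ge0$ consists of the items with $ju<w_i\le(j+1)u$. Items of class 0 are *small*, and all others are *large*. The idea of using only the heaviest and lightest items of each class is due to Kellerer et al. [10].

A *count vector* $\nu=(\nu_j)_{j\ge1}$ has integer entries with $\nu_j$ between 0 and the size of class $j$. A *$\nu$-selection* consists of the first $t_j$ and the last $\nu_j-t_j$ items of each class $j\ge1$, for some $0\le t_j\le\nu_j$. Let $\mathrm{top}(\nu)$ and $\mathrm{bot}(\nu)$ be the weights of the selections with $t=\nu$ and $t=0$. Every set of large items with count vector $\nu$ has a weight between these two values.

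**Lemma 3.** *There is a sequence of $\nu$-selections whose weights go from $\mathrm{bot}(\nu)$ to $\mathrm{top}(\nu)$ in non-negative steps smaller than $u$.*

**Proof.** Raise the numbers $t_j$ one unit at a time. Each step replaces an item by an item of the same class that is at least as heavy. □

A run recognizes the first items of a class by itself. To take the last items, it has to guess an index. ClassGreedy makes at most $k$ such guesses, and it locates the end of class 1 through the weight that remains to be scanned.

Put $W:=1/\varepsilon_k$ and $u:=c/W$. There is one run for every choice of

- a union $J$ of at most $k$ blocks, each of fewer than $W$ consecutive indices;
- numbers $t_1,\dots,t_{W-1}\in\{0,\dots,W-1\}$, $q\in\{0,\dots,2W\}$ and $f\in\{0,2\}$.

This makes $O(n^k)$ runs.

**Algorithm 1 (one run of ClassGreedy).**

```
1  X := ∅; Y := ∅; ρ := c + d;                [Remaining weight]
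2  for i := 1 to n do
3     j := class of item i;
4     wanted := (i ∈ J) or (j ≤ f)
5        or (j ≥ 1 and i is among the first t_j items of class j)
6        or (j = 1 and ⌊ρ/u⌋ ≤ q);
7     if wanted and w(X) + w_i ≤ c then add i to X else add i to Y;
8     ρ := ρ − w_i
9  od
```

**Theorem 3.** *On items sorted by non-increasing weight, ClassGreedy is $\varepsilon_k$-approximate for SSP.*

**Proof.** Let $X^*$ be optimal. It suffices to find a run with

$$w(X)\ge\min\{w(X^*),\,c-u\}.\tag{4}$$

Every run wants all small items, and a run that has to reject one satisfies (4). We may therefore assume that the small items weigh at most $c$ in total.

Suppose first that $X^*$ meets at least $k+1$ classes $j\ge2$. The class numbers of its items sum to at most $W-1=2+\dots+(k+2)$. Hence its large items are exactly one from each of the classes $2,\dots,k+2$. Let $J$ consist of its $k$ items in the classes $3,\dots,k+2$, and take $t=0$ and $f=2$. This run inserts $J$ and at least one item of class 2. So $w(X)>(W-1)u=c-u$.

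Now suppose that $X^*$ meets at most $k$ classes $j\ge2$. Let $\nu$ be the count vector of its large items and $s$ their weight, so that $\mathrm{bot}(\nu)\le s\le c$. Let $A$ be the last selection in Lemma 3 of weight at most $c$. Then $w(A)>c-u$ or $w(A)=\mathrm{top}(\nu)\ge s$.

Some run with $f=0$ wants exactly the large items of $A$. The initial parts of the classes are given by $t$, and the final parts of the classes $j\ge2$ by $J$. If the final part of class 1 is empty, take $q=0$. Otherwise, at its first item $\rho$ is the weight of this part plus that of the small items, so $\rho\le2c$. Take $q:=\lfloor\rho/u\rfloor$ at that item. Since $\lfloor\rho/u\rfloor$ strictly decreases after every large item, line 6 selects exactly this part.

This run inserts $A$. It then either rejects a small item or inserts all of them, and (4) holds in both cases. □

The MinSSP behaves differently in the same order. The number of runs it needs is bounded independently of $n$, but grows quickly with the accuracy.

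**Theorem 4.** *Let the items be sorted by non-increasing weight, and let $r:=\lfloor\sqrt{2/\varepsilon}\rfloor-3\ge2$. For every $n\ge r+3$, an $\varepsilon$-approximate algorithm for MinSSP needs at least $2^{r-1}/(r+3)^2$ runs on $n$ items.*

**Proof.** Consider the $2^{r-2}$ words of length $r$ that begin and end with 1, and put $a_i:=r+2-i$. The sum $\sum_i\sigma_ia_i$ takes fewer than $(r+3)^2/2$ values. So some value $U-1$ is shared by a set $\Sigma$ of at least $2^{r-1}/(r+3)^2$ words. Choose $V$ so that $v=2$ in (3). Then

$$V<U+V=\tfrac12(r+1)(r+2)+2<\tfrac12(r+3)^2\le1/\varepsilon.$$

By Lemmas 1 and 2, an algorithm with fewer than $|\Sigma|$ runs has MinSSP ratio at least $1/V>\varepsilon$. □

In the minimization knapsack an item may be replaced by a slightly heavier one without losing feasibility. MinClassGreedy therefore describes the end of a class by an approximate weight instead of an index. It measures this weight from an item of the same class that it has already seen.

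For $0<\varepsilon\le1$, put $W:=\lceil2/\varepsilon\rceil$ and $u:=d/W$. A run has non-negative integer parameters $r$ and $\nu_j,t_j,h_j,q_j$ for $1\le j<W$, subject to

$$r<2W,\qquad \sum_j j\nu_j<2W,\qquad t_j,h_j\le\nu_j,\qquad r\sum_{j:\,h_j>0}\lfloor q_j/\nu_j\rfloor\le16W.\tag{5}$$

In addition, at most $r$ of the $h_j$ are positive, and $q_j=0$ whenever $h_j=0$. There is one run for each such choice.

**Algorithm 2 (one run of MinClassGreedy).** All items not put in $Y$ go to $X$.

```
1  for j := W − 1 downto 1 do
2     put the first t_j items of class j in Y;
3     if h_j > 0 and class j has another item then
4        skip this item and call its weight v_j;
5        [A later item i of class j has level ⌊(v_j − w_i)·r·ν_j / u⌋]
6        among the later items of class j, put in Y the first h_j
7           of level q_j and all of level greater than q_j
8  od;
9  put small items in Y as long as w(Y) < d
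```

**Theorem 5.** *On items sorted by non-increasing weight, MinClassGreedy is $\varepsilon$-approximate for MinSSP. It has $2^{O(1/\sqrt\varepsilon)}$ runs.*

**Proof.** We first count the runs. An integer $m\ge1$ has fewer than $e^{\pi\sqrt{2m/3}}$ partitions [2, Theorem 14.5]. Hence the number $\Pi$ of vectors with $\sum_j j\nu_j<2W$ is $2^{O(\sqrt W)}$. There are at most $\Pi$ choices for each of $\nu$, $t$, $h$ and the vector of remainders $q_j\bmod\nu_j$. For $r\ge1$, the quotients $\lfloor q_j/\nu_j\rfloor$ are at most $r$ numbers with sum at most $b:=\lfloor16W/r\rfloor$. The number of choices for them is at most

$$\binom{r+b}{r}=\sum_i\binom ri\binom bi\le\sum_i\frac{(rb)^i}{(i!)^2}\le e^{2\sqrt{rb}}\le e^{8\sqrt W}.$$

Altogether there are at most $2W\,\Pi^4e^{8\sqrt W}=2^{O(\sqrt W)}$ runs.

Now let $Y^*$ be optimal. If it is a single item, it is a completion at time 0. Otherwise every proper subset of $Y^*$ weighs less than $d$, so all its items weigh less than $d$ and $w(Y^*)<2d$. Let $s$ be the weight of its large items.

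Among the count vectors on the classes $1,\dots,W-1$ with

$$\mathrm{bot}(\nu)\le s\le\mathrm{top}(\nu),\tag{6}$$

choose one that minimizes $\sum_j j\nu_j$. The count vector of $Y^*$ shows that such vectors exist, and (6) gives $\sum_j j\nu_j<2W$. Let $D$ be the set of classes $j$ for which $\nu_j$ is neither 0 nor the size of the class, and put $r:=|D|$. We show that some run selects large items of total weight in $[s,s+2u)$. If $r=0$, the run with $t=\nu$ and $h=0$ selects weight exactly $s$.

For $r\ge1$ we claim that

$$\mathrm{top}(\nu)-s\le16Wu/r^2.\tag{7}$$

If $r=1$, this follows from $\mathrm{top}(\nu)-\mathrm{bot}(\nu)\le2Wu$. If $r\ge2$, choose $j'<j$ in $D$ with the smallest difference $\delta$. Then $\delta r(r-1)/2<2W$, and so $\delta<8W/r^2$. Move one unit from $\nu_j$ to $\nu_{j'}$. This lowers $\mathrm{bot}(\nu)$ and the sum that we minimized, so it must push $\mathrm{top}(\nu)$ below $s$. But it lowers $\mathrm{top}(\nu)$ by less than $(\delta+1)u\le2\delta u$. This proves (7).

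By Lemma 3 and (6), there is a $\nu$-selection $A$ with $s\le w(A)<s+u$. We use its numbers $t_j$, taking $t_j=\nu_j$ for $j\notin D$. Let $e_j\ge0$ be the weight of the first $\nu_j$ items of class $j$ minus the weight of $A$ in that class. By (7),

$$\sum_j e_j\le16Wu/r^2.\tag{8}$$

If $t_j=\nu_j$, set $h_j=q_j=0$. Otherwise let $m>\nu_j$ be the size of class $j$ and $\omega_1\ge\dots\ge\omega_m$ its weights, so that $v_j=\omega_{t_j+1}$. We have

$$e_j=\sum_{i=t_j+1}^{\nu_j}\omega_i-\sum_{i=m-\nu_j+t_j+1}^{m}\omega_i\ \ge\ v_j-\omega_m.$$

Indeed, after removing the first term of the first sum and the last term of the second, the first sum dominates term by term. Thus all levels in class $j$ are at most $e_jr\nu_j/u$. Let $q_j$ be the level of the first item of the final part of $A$ in this class. Let $h_j$ be the number of items of that part with level $q_j$. By (8), these parameters satisfy (5).

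Levels do not decrease along a class. So the run selects $A$, except that it takes the first $h_j$ items of level $q_j$ instead of the last $h_j$. In each of at most $r$ classes this adds a weight between 0 and $h_ju/(r\nu_j)\le u/r$. The selected weight therefore lies in $[s,s+2u)$.

Finally, the small items suffice to reach $d$, because those of $Y^*$ do. The run ends with

$$d\le w(Y)<\max\{s+2u,\ d+u\}\le w(Y^*)+2u\le(1+\varepsilon)w(Y^*).\qquad\square$$

Both versions rank feasible solutions in the same way, so the runs of the two algorithms can be pooled. Also, Theorem 4 with $r=n-3$ shows that polynomially many runs cannot be exact. This determines all attainable pairs of ratios.

**Corollary 1.** *For items sorted by non-increasing weight, there is an algorithm with $O(n^k)$ runs that is $\alpha$-approximate for SSP and $\alpha'$-approximate for MinSSP if and only if $\alpha\ge\varepsilon_k$ and $\alpha'>0$.*

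## 5. A lower bound for every sorting rule

A *sorting rule* assigns to each triple $(n,c,d)$ an arbitrary linear order $\prec$ on the weights $1,\dots,c$. We can no longer prescribe which weights come first. Instead, we find a suitable arithmetic pattern among the early weights and complete it with late ones.

**Theorem 6.** *For every sorting rule and every $n\ge6$, an algorithm with fewer than $2^n/(160000\,n^4)$ runs on $n$ items has ratio at least $1/(24000\,n^3)$ for both SSP and MinSSP. Hence ratio $\varepsilon$ for either problem needs $2^{\Omega(\varepsilon^{-1/3})}$ runs, already on $O(\varepsilon^{-1/3})$ items.*

**Proof.** Put $r:=n-4$ and $m:=400r$, and let $B$ be a large multiple of $2m$. Define

$$L:=mB,\qquad I:=\{(r+3)L+1,\dots,(r+4)L\},\qquad P:=(r+2)(r+4)L\le n^2L.$$

Let $c:=6P$ and $d:=3P$, and let $\prec$ be the order for $(n,c,d)$. Let $E$ consist of the first $L/50=8rB$ elements of $I$ under $\prec$. Cut $E$ into $\prec$-consecutive *slices* of size $B/(2m)$. Their number does not depend on $B$.

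*Early weights.* For $\beta\in\{B+1,\dots,2B\}$, call $x\in E$ *isolated* if no other element of its slice is congruent to it modulo $\beta$. A non-zero difference of two elements of $I$ is divisible by fewer than $m$ such $\beta$. So each $x$ is isolated for at least half of all $\beta$, and we can fix a $\beta$ with at least $4rB$ isolated elements.

The residue classes with fewer than $r$ isolated elements contain fewer than $2rB$ of them in total. Every residue class meets $I$ in at most $m$ elements. Hence at least $B/200$ residues $\rho\in\{0,\dots,\beta-1\}$ have $r$ isolated elements

$$\rho+j_1\beta\prec\dots\prec\rho+j_r\beta.$$

These lie in $r$ different slices. For each such $\rho$, record $j_1,\dots,j_r$, the $r$ slices, and $\lfloor100r\rho/B\rfloor$. The number of possible records is bounded independently of $B$. For large $B$ we thus find $\Lambda=2^{r+1}$ residues $\rho_1<\dots<\rho_\Lambda$ with the same record. In particular,

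$$\rho_\Lambda-\rho_1<B/(100r).\tag{9}$$

For $\sigma\in\{0,1\}^r$, use (1) with $N=r$ and put $x_i:=\rho_{\theta_i}+j_i\beta$. The weight $x_i$ lies in the $i$th recorded slice, so $x_1\prec\dots\prec x_r$.

*Late weights.* Let $Z$ consist of the elements of $I\setminus E$ within distance $\beta/32$ of $\rho_1+\beta/4+\beta\mathbb Z$. Define $Z'$ in the same way with $\beta/2$ in place of $\beta/4$. Since $L/\beta\ge200$, for large $B$ both sets have size at least

$$(L/\beta-1)(\beta/16-1)-L/50\ge L/50.$$

*The instances.* Let $\sigma$ end in $01$, let $S:=\{i:\sigma_i=1\}$, and let $z\in Z$ and $z'\in Z'$. The instance has the $n$ weights $x_1,\dots,x_r,z,z',g,g'$, where

$$g:=c-z-\sum_{i\in S}x_i\in[5P,6P),\qquad g':=d-z'-\sum_{i\notin S}x_i\in[2P,3P).$$

The ranges hold because the $r+2$ weights from $I$ sum to at most $P$. The target $X^*$ consists of $g$, $z$ and the $x_i$ with $i\in S$. It has weight $c$.

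We claim that a feasible $X$ with $\Delta:=c-w(X)<B/10$ equals $X^*$. It contains $g$, since otherwise $w(X)\le4P$, and therefore it omits $g'$. It has as many weights from $I$ as $X^*$, since otherwise $|\Delta|\ge(r+3)L-(r+2)L=L$. So we may subtract $\rho_1$ from every weight in $I$ without changing $\Delta=w(X^*)-w(X)$.

By (9), the $x_i$ then contribute to $\Delta$ a multiple of $\beta$ plus less than $B/100$ in absolute value. If $z\notin X$ or $z'\in X$, then modulo $\beta$ the number $\Delta$ is within $\beta/16+B/100$ of $\pm\beta/4$ or $\beta/2$. This contradicts $0\le\Delta<B/10$. Hence $z\in X$ and $z'\notin X$, and $T:=\{i:x_i\in X\}$ has size $|S|$. The multiple of $\beta$ must now vanish, which leaves

$$\Delta=\sum_{i\in S}\rho_{\theta_i}-\sum_{i\in T}\rho_{\theta_i}.$$

By (2), this is negative unless $T=S$. The claim follows. Since $d<c\le2400n^3B$, missing the target causes a relative error of at least $1/(24000n^3)$ in both problems.

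*A conflicting family.* There are at least $2^{r-2}(L/50)^2$ triples $(\sigma,z,z')$ and at most $P^2$ pairs $(g,g')$. Some pair is therefore shared by at least $2^n/(160000n^4)$ triples. These have distinct words, because $\sigma$, $g$ and $g'$ determine $z$ and $z'$.

Let two of these words first differ at position $i\le r-2$. Their instances share $g,g',x_1,\dots,x_i$, and all their other weights come after $x_i$ under $\prec$. So the sorted lists agree up to and including $x_i$, where the targets differ. After $x_i$, each target puts $x_r$ and $z$ in $X$, and $x_{r-1}$ and $z'$ in $Y$. The family is thus conflicting, and Lemma 1 completes the proof. □

In particular, no sorting rule allows ratio $\varepsilon$ with a number of runs polynomial in $n$ and $1/\varepsilon$. For MinSSP under the best sorting rule, Theorems 5 and 6 place the logarithm of the required number of runs between $\Omega(\varepsilon^{-1/3})$ and $O(\varepsilon^{-1/2})$. We leave this gap open.

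## References

[1] M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen, T. Pitassi, Toward a model for backtracking and dynamic programming, Comput. Complexity 20 (2011) 679–740.

[2] T.M. Apostol, Introduction to Analytic Number Theory, Springer, New York, 1976.

[3] H.-J. Böckenhauer, M. Gehnen, J. Hromkovič, R. Klasing, D. Komm, H. Lotze, D. Mock, P. Rossmanith, M. Stocker, Online unbounded knapsack, arXiv:2407.02045.

[4] H.-J. Böckenhauer, D. Komm, R. Královič, P. Rossmanith, The online knapsack problem: advice and randomization, Theoret. Comput. Sci. 527 (2014) 61–72.

[5] A. Borodin, J. Boyar, K.S. Larsen, D. Pankratov, Advice complexity of priority algorithms, arXiv:1806.06223.

[6] J. Boyar, S. Kamali, K.S. Larsen, A. López-Ortiz, Online bin packing with advice, Algorithmica 74 (2016) 507–527.

[7] K. Bringmann, V. Nakos, A fine-grained perspective on approximating Subset Sum and Partition, Proc. SODA 2021; arXiv:1912.12529.

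[8] L. Grigoriu, Linear-time approximation algorithms for minimum subset sum and subset sum, preprint, Optimization Online.

[9] M.M. Güntzer, D. Jungnickel, Approximate minimization algorithms for the 0/1 Knapsack and Subset-Sum Problem, Oper. Res. Lett. 26 (2000) 55–66.

[10] H. Kellerer, R. Mansini, U. Pferschy, M.G. Speranza, An efficient fully polynomial approximation scheme for the Subset-Sum Problem, J. Comput. System Sci. 66 (2003) 349–370.

[11] X. Li, T. Liu, H. Peng, H. Sun, J. Zhu, Improved exponential time lower bound of Knapsack problem under BT model, arXiv:cs/0606064.

[12] S. Martello, P. Toth, Knapsack Problems: Algorithms and Computer Implementations, Wiley, Chichester, 1990.

[13] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, J. ACM 22 (1975) 115–124.

[14] Y. Ye, A. Borodin, Priority algorithms for the subset-sum problem, J. Comb. Optim. 16 (2008) 198–228.
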